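# Legendre estimators of copula densities under tail dependence: the critical dimension is four

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Legendre projection estimator of a copula density has been justified only for square integrable densities, which excludes tail dependence. We ask whether it converges without this assumption, and find that the answer depends on the dimension $d$. For $d\le 3$ it is $L^1$-consistent for every copula density that lies in some $L^p$, $p>1$. For $d\ge4$ it is inconsistent for the Clayton, Gumbel, Joe and Student copulas, even if an oracle chooses the common degree $N$. The truncated series behaves as if each tail dependent corner carried an atom of mass $\kappa/N^2$, where $\kappa$ is a return density of Pearson's random walk. This gives the exact asymptotic bias, which is of order $N^{d/2-2}$ and is spread over the whole cube. Tapering the last $N^h$ degrees restores consistency if and only if $h>1-4/d$.

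**Keywords:** Copula coefficients · Legendre polynomials · Tail dependence · $L^1$ consistency · Pearson's random walk

## 1 Introduction

Let $\mathbf X=(X_1,\dots,X_d)^T$, $d\ge2$, have continuous marginal distribution functions $F_1,\dots,F_d$. Its copula $C$ is the distribution function of $\mathbf U=(F_1(X_1),\dots,F_d(X_d))^T$ on $I^d=[0,1]^d$, and we suppose that $C$ has a density $c$. If $Q_m$ denotes the orthonormal shifted Legendre polynomial of degree $m$, the *copula coefficients* are
$$\rho_{\mathbf m}=\mathbb E\prod_{j=1}^dQ_{m_j}(U_j),\qquad \mathbf m\in\mathbb N^d .$$

Series estimators of $c$ were studied for $d=2$ by Kiwitt and Neumeyer (2008) and Kallenberg (2009). Ngounou Bakam and Pommeret (2020) estimate the $\rho_{\mathbf m}$ from ranks in any dimension, and prove consistency when $c\in L^2$. This assumption rules out tail dependence (Beare, 2010). They nevertheless report good results for Clayton, Gumbel, Joe and Student copulas in dimensions two and three, and argue that the method does not really need square integrability. More recently, McNeil et al. (2025) studied the coefficients as measures of dependence. Kossumov et al. (2026) showed that such coefficients determine an arbitrary copula, for general bases. Their expansion of the density, like that of Koudou et al. (2026), is still confined to $L^2$.

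In this paper we determine whether the estimator converges under tail dependence. Since the quadratic loss is then infinite, we use the $L^1$ loss.

The theory in one variable is classical. Legendre series converge in $L^p$ exactly for $4/3<p<4$ (Pollard, 1947; Newman and Rudin, 1952), and Muckenhoupt (1969) gave the weighted version. A strong endpoint singularity can make the series diverge inside the interval (Szegő, 1975, Chapter 9). The Legendre estimator of a univariate density can therefore be inconsistent (Devroye and Györfi, 1985, Chapter 12). Uniform margins forbid these examples, and the question is how far they protect a multivariate expansion.

We show that they protect it up to dimension three and no further. From dimension four on we compute the bias exactly from the tail copulas. We then prove that no choice of comparable degrees makes the rank estimator consistent, and we find the sharp amount of tapering that repairs it. The failure recalls the phenomenon of Pinsky (1994), in which Fourier inversion breaks down at the centre of a ball from dimension three on. Here it occurs on every set of positive measure.

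Section 2 defines the estimators and states the assumptions. Section 3 contains the results, Section 4 applies them to the usual families, and Section 5 concludes. The proofs are in the Appendix.

## 2 Construction of the estimators

For $\mathbf N=(N_1,\dots,N_d)\in\mathbb N^d$ put
$$K_N(u,x)=\sum_{m=0}^NQ_m(u)Q_m(x),\qquad \mathbf K_{\mathbf N}(\mathbf u,\mathbf x)=\prod_{j=1}^dK_{N_j}(u_j,x_j).$$
The $\mathbf N$-th order approximation of $c$ is
$$c^{[\mathbf N]}(\mathbf u)=\sum_{\mathbf m\le\mathbf N}\rho_{\mathbf m}\prod_jQ_{m_j}(u_j)=\mathbb E\,\mathbf K_{\mathbf N}(\mathbf u,\mathbf U).$$
The notation $\mathbf N\to\infty$ means $\min_jN_j\to\infty$.

Given an iid sample $\mathbf X_1,\dots,\mathbf X_n$, let $R_{ij}$ be the rank of $X_{ij}$ in the $j$-th coordinate and let $\widehat U_{ij}=R_{ij}/n$. The estimator $\widehat c^{[\mathbf N]}$ of Ngounou Bakam and Pommeret replaces $\rho_{\mathbf m}$ by $n^{-1}\sum_i\prod_jQ_{m_j}(\widehat U_{ij})$. The exception is that a coefficient with exactly one nonzero index is given its true value $0$.

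For $1\le H\le N$ we also consider the de la Vallée Poussin mean
$$\widehat c^{[N,H]}=H^{-d}\sum_{N-H<M_1,\dots,M_d\le N}\widehat c^{[\mathbf M]},$$
and we define $c^{[N,H]}$ in the same way. This multiplies the coefficient of index $\mathbf m$ by $\prod_j\min\{1,(N+1-m_j)_+/H\}$. The choice $H=1$ gives the original estimator with equal degrees.

Write $w(x)=x(1-x)$. We use the following assumptions.

**(P)** $c\in L^p(I^d)$ for some $p>1$.

**(S)** $c$ is positive and continuously differentiable on $(0,1)^d$, and $w(u_j)\,|\partial_j\log c(\mathbf u)|$ is bounded for each $j$.

**(T)** For each corner $\boldsymbol\epsilon\in\{0,1\}^d$ and each $\mathbf y\in[0,\infty)^d$, the following limit exists:
$$\Lambda_{\boldsymbol\epsilon}([\mathbf 0,\mathbf y])=\lim_{t\to\infty}t\,\mathbb P\big(t|U_j-\epsilon_j|\le y_j,\ j=1,\dots,d\big).$$

Uniform margins will enter mainly through Hölder's inequality. For $f\ge0$ and $A\subset\{1,\dots,d\}$,
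$$\mathbb E\prod_{j\in A}f(U_j)\le\int_0^1f^{|A|}.\tag{1}$$

**Remark 1.** (S) implies (P). Under (S), $c$ varies by a bounded factor on the box with centre $\mathbf u$ and sides $w(u_j)$, so $c(\mathbf u)\prod_jw(u_j)$ is bounded. By (1), $\int c^p=\mathbb E\,c(\mathbf U)^{p-1}$ is then finite for $p<1+1/d$.

The limit in (T) is the tail copula at $\boldsymbol\epsilon$. It defines a measure $\Lambda_{\boldsymbol\epsilon}$ on $(0,\infty)^d$, homogeneous of degree one, whose margins are at most Lebesgue measure. We put $\lambda_{\boldsymbol\epsilon}=\Lambda_{\boldsymbol\epsilon}(I^d)$ and call $C$ *tail dependent* if some $\lambda_{\boldsymbol\epsilon}$ is positive. By homogeneity,
$$\int f\,d\Lambda_{\boldsymbol\epsilon}=\int\!\!\int_0^\infty f(t\mathbf v)\,dt\;\sigma_{\boldsymbol\epsilon}(d\mathbf v),\qquad \sigma_{\boldsymbol\epsilon}(B)=\Lambda_{\boldsymbol\epsilon}\{y_1\le1,\ \mathbf y/y_1\in B\},\tag{2}$$
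where $\sigma_{\boldsymbol\epsilon}$ is a measure on $\{v_1=1\}$ of mass at most one.

## 3 Properties of the estimators

### 3.1 A criterion for convergence

Define
$$\gamma(C)=\sup\Big\{a\ge0:\ \mathbb E\prod_jw(U_j)^{-a}<\infty\Big\}.$$
By (1), every copula has $\gamma(C)\ge1/d$.

**Proposition 1.**

i) *If (P) holds and $\gamma(C)>1/4$, then $\|c^{[\mathbf N]}-c\|_1\to0$ as $\mathbf N\to\infty$. In particular, (P) alone suffices when $d\le3$.*

ii) *If $\gamma(C)<1/4$, then $\limsup_{\mathbf N\to\infty}\|c^{[\mathbf N]}\|_1=\infty$.*

Part i) could also be derived from Muckenhoupt's weighted inequality. We obtain it from a decomposition which also gives the exact asymptotics below. The stochastic error is controlled without any assumption on the copula.

**Proposition 2.** *There is a constant $A_d$ such that, for every copula, every integer $2\le N\le\sqrt n$ and all $N_1,\dots,N_d\le N$,*
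$$\mathbb E\|\widehat c^{[\mathbf N]}-c^{[\mathbf N]}\|_1\le A_d\,\frac{N^{d/2}+N\log^dN}{\sqrt n}.$$

From now on $N=\max_jN_j$ unless stated otherwise. For degrees depending on $n$, consider the assumption

**(N)** $\mathbf N\to\infty$ and $N^d+N^2\log^4N=o(n)$.

**Corollary 1.** *If $d\le3$ and (P) and (N) hold, then $\mathbb E\|\widehat c^{[\mathbf N]}-c\|_1\to0$.*

### 3.2 The bias in dimension four and above

Let $\Psi_1,\dots,\Psi_d$ be independent and uniform on $[0,2\pi]$. For $\mathbf a,\mathbf v\in(0,\infty)^d$, the complex number
$$Z(\mathbf a,\mathbf v)=\sum_{j=1}^da_j\sqrt{v_j}\,e^{i\Psi_j}$$
is the endpoint of the planar random walk of Pearson (1905) with step lengths $a_j\sqrt{v_j}$. Define
$$\kappa_{\boldsymbol\epsilon}(\mathbf a)=\lim_{r\downarrow0}\frac1{r^2}\int\mathbb P\big(|Z(\mathbf a,\mathbf v)|\le r\big)\,\sigma_{\boldsymbol\epsilon}(d\mathbf v).\tag{3}$$
Thus $\kappa_{\boldsymbol\epsilon}/\pi$ is the density at the origin of a walk whose step lengths are drawn from the tail copula. The next proposition is our main result.

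**Proposition 3.** *Let $d\ge4$ and assume (T). Assume also (S) if $d=4$, and (P) if $d\ge5$. Let $\mathbf N\to\infty$ with $N_j/N\to a_j>0$. Then the limits (3) exist and are finite, and the following hold.*

i) *The bias satisfies*
$$\Big\|c^{[\mathbf N]}-c-\frac1{N^2}\sum_{\boldsymbol\epsilon}\kappa_{\boldsymbol\epsilon}(\mathbf a)\,\mathbf K_{\mathbf N}(\cdot,\boldsymbol\epsilon)\Big\|_1=o(N^{d/2-2}).$$

ii) *For every Borel set $B\subset I^d$, we have $N^{2-d/2}\int_B|c^{[\mathbf N]}-c|\to\int_B\Gamma$, where*
$$\Gamma(\mathbf u)=\prod_j\frac{(a_j/\pi)^{1/2}}{w(u_j)^{1/4}}\ \ \mathbb E\Big|\sum_{\boldsymbol\epsilon}\kappa_{\boldsymbol\epsilon}(\mathbf a)\prod_j\frac{\sin(\Psi_j+\epsilon_j\pi/2)}{|u_j-\epsilon_j|^{1/2}}\Big|.$$
*The function $\Gamma$ is integrable. It is positive everywhere on $(0,1)^d$ unless all the $\kappa_{\boldsymbol\epsilon}(\mathbf a)$ vanish.*

iii) *We have $\kappa_{\boldsymbol\epsilon}(\mathbf a)>0$ whenever $\Lambda_{\boldsymbol\epsilon}$ charges the cone $\{2\max_ja_j\sqrt{y_j}<\sum_ja_j\sqrt{y_j}\}$. For $\mathbf a=\mathbf 1$, this is the case if $\lambda_{\boldsymbol\epsilon}>1/(d^2-3d+3)$. Under (S), for every $\mathbf a$, $\kappa_{\boldsymbol\epsilon}(\mathbf a)>0$ if and only if $\lambda_{\boldsymbol\epsilon}>0$.*

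The function $\mathbf K_{\mathbf N}(\cdot,\boldsymbol\epsilon)$ is the truncated expansion of a unit mass at $\boldsymbol\epsilon$, which explains the description in the abstract. If the degrees are equal and only one constant $\kappa=\kappa_{\boldsymbol\epsilon}(\mathbf 1)$ is nonzero, then
$$\|c^{[\mathbf N]}-c\|_1\sim\kappa\,(8/\pi)^{d/2}\,N^{d/2-2}.\tag{4}$$
This is $\kappa/N^2$ times the $d$-th power of the asymptotic Lebesgue constant $\sqrt{8N/\pi}$ of Gronwall (1913).

**Corollary 2.** *Assume (S) and (T), and take equal degrees. For $d=4$, $c^{[\mathbf N]}\to c$ in $L^1$ if and only if $C$ is not tail dependent. For $d\ge5$, tail dependence implies $\int_B|c^{[\mathbf N]}|\to\infty$ for every set $B$ of positive measure.*

### 3.3 Data driven degrees

For $\tau\ge1$ let $\mathcal N_\tau=\{\mathbf N:\max_j(N_j+1)\le\tau\min_j(N_j+1)\}$. The case $\tau=1$ is that of equal degrees, used in the simulations of Ngounou Bakam and Pommeret.

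**Proposition 4.** *Let $d\ge4$, and let $C$ be tail dependent and satisfy (S) and (T). For every $\tau\ge1$, as $n\to\infty$,*
$$\inf_{\mathbf N\in\mathcal N_\tau}\|\widehat c^{[\mathbf N]}-c\|_1\ \xrightarrow{\ \mathbb P\ }\ \inf_{\mathbf N\in\mathcal N_\tau}\|c^{[\mathbf N]}-c\|_1\ >\ 0 .$$

The infimum on the left is taken sample by sample, with no upper limit on the degree. The result therefore covers cross-validation and every other selection rule with values in $\mathcal N_\tau$.

**Remark 2.** The margins of $\widehat c^{[\mathbf N]}$ are the estimators built from subvectors of $\mathbf X$, and integration contracts the $L^1$ norm. Hence the estimator is inconsistent as soon as the copula of some four components satisfies the assumptions of Proposition 4.

**Remark 3.** Some restriction on the ratios of the degrees is necessary. Let $S^{(j)}_N$ be the projection acting on the $j$-th variable alone. Under (P), the proof of Lemma 3 with one active variable gives $\|S^{(j)}_Nc-c\|_1\to0$. Moreover,
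$$c^{[\mathbf N]}-c=\sum_jS^{(1)}_{N_1}\cdots S^{(j-1)}_{N_{j-1}}\big(S^{(j)}_{N_j}c-c\big).$$
So the bias is small if each $N_j$ is large enough in terms of the preceding degrees and of the unknown $c$.

### 3.4 Tapered estimators

**Proposition 5.** *Let $0\le h<1$ and $H=\lceil N^h\rceil$, and assume (N) for the common degree $N$.*

i) *If $h>1-4/d$, then $\mathbb E\|\widehat c^{[N,H]}-c\|_1\to0$ for every copula satisfying (P).*

ii) *If $h\le1-4/d$, then every tail dependent copula satisfying (S) and (T) has*
$$\liminf_{N\to\infty}N^{2-d(1-h)/2}\,\|c^{[N,H]}-c\|_1>0,$$
*and $\widehat c^{[N,H]}$ is inconsistent.*

The taper leaves the constant coefficient unchanged, so $\widehat c^{[N,H]}$ keeps the exactly uniform margins of the original estimator.

## 4 Applications to classical copulas

**Clayton, Gumbel and Joe copulas.** Their generators $g(t)$ are $(1+t)^{-\alpha}$ with $\alpha>0$, and $e^{-t^\alpha}$ and $1-(1-e^{-t})^\alpha$ with $0<\alpha<1$. They satisfy (T) and are tail dependent at exactly one corner (see Charpentier and Segers, 2009).

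To check (S), put $t_j=g^{-1}(u_j)$, $t=\sum_jt_j$ and $r_k=|g^{(k+1)}/g^{(k)}|$. From $c=|g^{(d)}(t)|/\prod_j|g'(t_j)|$ we get
$$|\partial_j\log c|\le\{r_d(t)+r_1(t_j)\}/|g'(t_j)|.$$
In the three cases let $b(t)$ be $1/(1+t)$, $(1+t^\alpha)/t$ and $1+1/t$ respectively. Then $b$ is decreasing, $r_k=O(b)$ for each $k\ge1$, and $b\,g(1-g)=O(|g'|)$. Hence (S) holds. The estimator is consistent for $d\le3$, while (4) and Proposition 4 hold for $d\ge4$.

**Student copulas.** With a nonsingular correlation matrix, they satisfy (T) and are tail dependent at every corner (Nikoloulopoulos et al., 2009). If $z_j$ is the Student quantile of $u_j$, then $\partial\log c/\partial z_j=O(1/(1+|z_j|))$ and $w(u_j)\,dz_j/du_j=O(1+|z_j|)$. Thus (S) holds, and the same dichotomy applies for any number of degrees of freedom.

**Gaussian copulas.** Let the correlation matrix be nonsingular, with largest eigenvalue $\nu$. Then (P) holds. If $z$ is the normal quantile of $u$, then $1/w(u)=\exp\{z^2/2+O(\log(2+|z|))\}$, and therefore $\gamma(C)=1/\nu$. By Proposition 1, the expansion converges if $\nu<4$, and its rectangular partial sums are unbounded if $\nu>4$. With a common correlation $r$, the latter happens for $r>3/(d-1)$, although there is no tail dependence.

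**An explicit constant.** Let $d=4$, assume (S) and (T), and suppose that the only nonzero tail measure has density $720\,y_1y_2y_3y_4/(\sum_jy_j)^7$. This is the mixture over $dz$ of the laws of $(zG_1,\dots,zG_4)$, where the $G_j$ are independent Gamma(2) variables. Since $\mathbb EJ_0(2\sqrt{zG_1})=(1-z)e^{-z}$, formula (12) below gives
$$\kappa=\int_0^\infty(1-z)^4e^{-4z}\,dz=\frac{15}{128}.$$
With equal degrees, the $L^1$ bias tends to $15/(2\pi^2)\approx0.76$.

## 5 Conclusion

In dimensions two and three, the Legendre estimator is consistent under tail dependence, as the simulations of Ngounou Bakam and Pommeret suggested. They attributed its good behaviour to a shrinkage factor uniformly close to one, but such a factor cannot change square integrability. The actual reason is that the Legendre polynomials are bounded by a multiple of $w^{-1/4}$, and $w^{-d/4}$ is integrable exactly when $d\le3$. In higher dimensions the coefficients should be tapered.

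Our results concern the density and not the integrated estimator of $C$. We have not determined how unequal the degrees must be for the untapered series to converge.

## Appendix: Proofs

We write $\lesssim$ for an inequality up to a constant independent of $n$, of the degrees and of the variables. We put
$$\omega=w^{-1/4},\quad \omega_N=(w+N^{-2})^{-1/4},\quad \chi(u)=u^{-3/4}(1-u)^{-1/4},\quad \theta(x)=2\arcsin\sqrt x .$$
Let $p_N^{\alpha,\beta}(x)=P_N^{(\alpha,\beta)}(1-2x)$ be the shifted Jacobi polynomials, and let $p_N=p_N^{0,0}$. Define
$$\ell_N^0=\tfrac12(p_N+p_{N+1}),\qquad \ell^1_N(x)=\ell_N^0(1-x).$$
The first lemma collects classical facts (Szegő, 1975, Chapter 4 and Theorems 7.32.2, 8.1.1 and 8.21.13).

**Lemma 1.** *Fix $\alpha,\beta\ge0$ and let $N\ge1$.*

a) $|p_N^{\alpha,\beta}(x)|\lesssim N^{-1/2}(x+N^{-2})^{-\alpha/2-1/4}(1-x+N^{-2})^{-\beta/2-1/4}$.

b) *Uniformly for $\theta=\theta(x)\in[1/N,\pi-1/N]$,*
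$$p_N^{\alpha,\beta}(x)=\frac{\cos\{(N+\frac{\alpha+\beta+1}2)\theta-\frac{\alpha\pi}2-\frac\pi4\}+O(1/(N\sin\theta))}{(\pi N)^{1/2}\,x^{\alpha/2+1/4}(1-x)^{\beta/2+1/4}}.$$

c) *$p_N(y/N^2)\to J_0(2\sqrt y)$ locally uniformly, where $J_0$ is the Bessel function.*

d) *We have $K_N(u,0)=(N+1)p_N^{1,0}(u)$, $K_N(u,1)=(-1)^N(N+1)p_N^{0,1}(u)$, and*
$$\ell_N^0(x)=(1-x)p_N^{0,1}(x),\qquad \int_0^x\ell_N^0=\frac{x(1-x)^2}{N}\,p^{1,2}_{N-1}(x).$$

It follows that $|Q_m|\lesssim\omega_N$ for $m\le N$, and that
$$|K_N(u,0)|\lesssim N^{1/2}\chi(u),\qquad |\ell_N^0(x)|\lesssim\Big(\frac{1-x}{1+N^2x}\Big)^{1/4}\le N^{-1/2}\omega_N(x).\tag{5}$$
The symmetric bounds hold at the endpoint $1$. The Christoffel–Darboux formula can be written
$$(u-x)K_N(u,x)=(-1)^N(N+1)\{\ell^1_N(u)\ell^0_N(x)-\ell^0_N(u)\ell^1_N(x)\}=\sum_{\epsilon=0}^1(u-\epsilon)K_N(u,\epsilon)\,\ell_N^\epsilon(x).\tag{6}$$

The next lemma is a variant of Pollard's decomposition. It shows that an operator of rank two carries the whole failure of mean convergence below $4/3$.

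**Lemma 2.** *Let $S_N$ and $G_N$ be the operators with kernels $K_N(u,x)$ and $G_N(u,x)=\sum_\epsilon K_N(u,\epsilon)\ell_N^\epsilon(x)$. Let $T_N=S_N-G_N$ and $1<q<4/3$. Then the $T_N$ are uniformly bounded on $L^q(I)$ and converge strongly to the identity. Moreover, $\int|G_N(u,x)|\,du\lesssim\omega_N(x)$.*

*Proof.* Writing $u-\epsilon=(u-x)+(x-\epsilon)$ in (6) gives
$$T_Nf(u)=\sum_\epsilon K_N(u,\epsilon)\ \mathrm{p.v.}\!\int_0^1\frac{(x-\epsilon)\ell_N^\epsilon(x)f(x)}{u-x}\,dx .$$
The Hilbert transform on $I$ is bounded on $L^q$ with weight $x^a(1-x)^b$ when $-1<a,b<q-1$ (Hunt et al., 1973). This applies to the weight $\chi^q$, because $q<4/3$. By (5), $|K_N(u,0)|\lesssim N^{1/2}\chi(u)$ and $|x\ell_N^0(x)|\lesssim N^{-1/2}/\chi(x)$. The term $\epsilon=0$ is therefore uniformly bounded on $L^q$, and the other term is symmetric.

If $f\in C_c^\infty(0,1)$, its Legendre coefficients decay faster than any power. Hence $S_Nf\to f$ and $G_Nf\to0$ uniformly, and strong convergence follows by density. The last claim follows from (5). ∎

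Expanding the tensor product, we obtain
$$c^{[\mathbf N]}=\sum_{A\subset\{1,\dots,d\}}D_Ac,\qquad D_A=\bigotimes_{j\in A}G_{N_j}\otimes\bigotimes_{j\notin A}T_{N_j}.\tag{7}$$

**Lemma 3.** *Assume (P) and let $\mathbf N\to\infty$.*

a) $\|D_\emptyset c-c\|_1\to0$.

b) *If $A\ne\emptyset$ and $\mathbb E\prod_{j\in A}\omega(U_j)^r<\infty$ for some $r>1$, then $\|D_Ac\|_1\to0$. This applies whenever $1\le|A|\le3$.*

c) *If $|A|=k\ge4$, then $\|D_Ac\|_1\lesssim N^{k/2-2+\eta}$ for every $\eta>0$. Suppose the $T_{N_j}$ are replaced by averages of operators $T_M$, and the $G_{N_j}$ by kernels $G$ with $\int|G(u,x)|\,du\le b\,\omega_N(x)$. Then the same bound holds with an extra factor $b^k$.*

*Proof.* Let $1<q<\min(p,4/3)$. Part a) follows from Lemma 2, applied in each variable.

Let $\Omega$ be either $\prod_{j\in A}\omega(x_j)$ or $\prod_{j\in A}\omega_N(x_j)$. We integrate the kernels $G$ in absolute value and use the $L^q$ bound in the other variables. This gives
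$$\|D_Af\|_1\lesssim\int\Omega(\mathbf x_A)\,\|f(\mathbf x_A,\cdot)\|_q\,d\mathbf x_A\le\|f\Omega\|_q .$$
For the modified operators, the same holds with a factor $b^{|A|}$. Given $r>1$, choose $q$ so close to $1$ that $q(p-1)/(p-q)\le r$. By Hölder's inequality,
$$\|c\Omega\|_q^q=\mathbb E\big[c(\mathbf U)^{q-1}\Omega(\mathbf U)^q\big]\le\Big(\int c^p\Big)^{\frac{q-1}{p-1}}\big(\mathbb E\,\Omega(\mathbf U)^r\big)^{q/r}.$$

For b), take the first choice of $\Omega$, so that $\|c\Omega\|_q<\infty$. Finite sums of products of functions in $C_c^\infty(0,1)$ are dense for this weighted norm, and $D_Af\to0$ for each of them. Hence $D_Ac\to0$. If $|A|\le3$, the moment condition holds for $r<4/3$ by (1).

For c), take the second choice. By (1), $\mathbb E\,\Omega^r\le\int\omega_N^{kr}\lesssim N^{kr/2-2}$. Thus $\|c\Omega\|_q\lesssim N^{k/2-2/r}$, and $r>1$ is arbitrary. ∎

**Lemma 4.** *Let $N\ge2$, $0\le M\le N$ and $x=\sin^2(\phi/2)$. Then*
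$$\|K_M(\cdot,x)\|_1+\frac1N\|\partial_\phi K_M(\cdot,x)\|_1\lesssim\omega_N(x)\log N,\qquad \int K_M(u,x)^2\,w(u)^{3/4}\,du\lesssim N .$$

*Proof.* Take $\phi\in[0,\pi]$ and $\theta=\theta(u)$. We first show that
$$|K_M(u,x)|\lesssim\omega_N(u)\,\omega_N(x)\min(N,|\theta-\phi|^{-1}).\tag{8}$$
The right side increases with $N$, so it is enough to treat $M=N$. The bound with $N$ follows from $|Q_m|\lesssim\omega_N$. Next, (5) and (6) give
$$|u-x|\,|K_N(u,x)|\lesssim\omega_N(u)\omega_N(x)\big\{\sqrt{u(1-x)}+\sqrt{x(1-u)}+1/N\big\}.$$
The two square roots add up to $\sin\frac{\theta+\phi}2$. Also $u-x=\sin\frac{\theta-\phi}2\sin\frac{\theta+\phi}2$ and $\sin\frac{\theta+\phi}2\ge|\sin\frac{\theta-\phi}2|$. This proves (8) for $|\theta-\phi|\ge1/N$.

Since $du=\sqrt{w(u)}\,d\theta$, integrating (8) gives the bound on $\|K_M(\cdot,x)\|_1$. Since $\omega_N(x)^{-2}\asymp|\sin\phi|+1/N$, it also gives
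$$\int K_M^2w^{3/4}\,du\lesssim\omega_N(x)^2\int_0^\pi\sin^{3/2}\theta\,\min(N,|\theta-\phi|^{-1})^2d\theta\lesssim\omega_N(x)^2(N\sin^{3/2}\phi+1)\lesssim N.$$
The same equivalence shows that, for $x'=\sin^2(\phi'/2)$,
$$\omega_N(x')\lesssim\omega_N(x)\,(1+N|\phi-\phi'|)^{1/2}.\tag{9}$$
A trigonometric polynomial $f$ of degree at most $N$ satisfies M. Riesz's formula (Zygmund, 1959, Chapter X):
$$f'(\phi)=\frac1{4N}\sum_{k=1-N}^{N}\frac{(-1)^{k+1}f(\phi+t_k)}{\sin^2(t_k/2)},\qquad t_k=\frac{(2k-1)\pi}{2N}.$$
We apply it to $\phi\mapsto K_M(u,x)$ and integrate in $u$. By (9), the $k$-th term contributes at most a constant times $N|2k-1|^{-3/2}\omega_N(x)\log N$. Summing over $k$ bounds the derivative. ∎

### Proof of Proposition 1

Part i) follows from (7) and Lemma 3 a) and b), since $\omega\ge1$.

For ii), suppose that $\|c^{[\mathbf N]}\|_1$ is bounded over $\min_jN_j\ge N_0$. The finitely many operators $S_M$, $M<N_0$, are bounded on $L^1$, so $\|c^{[\mathbf N]}\|_1$ is bounded over all $\mathbf N$. Taking a difference in each index shows that $|\rho_{\mathbf m}|\prod_j\|Q_{m_j}\|_1$ is bounded. Now $1=\|Q_m\|_2^2\le\|Q_m\|_1^{1/2}\|Q_m\|_3^{3/2}$, and $\|Q_m\|_3\lesssim\|\omega\|_3<\infty$. Hence the $\rho_{\mathbf m}$ are bounded.

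The generating function $\sum_mr^mp_m(x)=\{(1-r)^2+4rx\}^{-1/2}$ then gives, for $0\le r_j<1$,
$$\mathbb E\prod_j\{(1-r_j)^2+4r_jU_j\}^{-1/2}\lesssim\prod_j\sum_m\frac{r_j^m}{\sqrt{2m+1}}\lesssim\prod_j(1-r_j)^{-1/2}.$$
With $1-r_j=\sqrt{u_j}$, the left side is at least $C(\mathbf u)\prod_j(5u_j)^{-1/2}$. Therefore $C(\mathbf u)\lesssim\prod_ju_j^{1/4}$, and by reflection the same bound holds at every corner. Summing over dyadic boxes gives $\mathbb E\prod_jw(U_j)^{-a}<\infty$ for all $a<1/4$. Thus $\gamma(C)\ge1/4$. ∎

### Proof of Proposition 2

Let $\tilde c=n^{-1}\sum_i\mathbf K_{\mathbf N}(\cdot,\mathbf U_i)$ and $\check c=n^{-1}\sum_i\mathbf K_{\mathbf N}(\cdot,\widehat{\mathbf U}_i)$. We have $\mathbb E\tilde c=c^{[\mathbf N]}$. The Cauchy–Schwarz inequality and Lemma 4 give
$$\mathbb E\|\tilde c-c^{[\mathbf N]}\|_1\le\Big(\int w^{-3/4}\Big)^{d/2}\Big(\frac1n\,\mathbb E\int\mathbf K_{\mathbf N}(\mathbf u,\mathbf U)^2\prod_jw(u_j)^{3/4}d\mathbf u\Big)^{1/2}\lesssim\sqrt{N^d/n}.$$

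Next, $\check c-\widehat c^{[\mathbf N]}=\sum_j\{n^{-1}\sum_{r=1}^nK_{N_j}(u_j,r/n)-1\}$. Each bracket is the error of a Riemann sum for $\int K_{N_j}(u_j,x)\,dx=1$. So, for any $N\ge2$,
$$\|\check c-\widehat c^{[\mathbf N]}\|_1\le\frac1n\sum_j\int_0^\pi\|\partial_\phi K_{N_j}(\cdot,x)\|_1\,d\phi\lesssim\frac{N\log N}n.\tag{10}$$

It remains to compare $\check c$ with $\tilde c$. Put $\Delta_i=\max_j|\theta(\widehat U_{ij})-\theta(U_{ij})|$ and $W_i=\prod_j\omega_N(U_{ij})$. Changing one coordinate at a time and using Lemma 4 and (9), we get
$$\|\check c-\tilde c\|_1\lesssim\frac{\log^dN}n\sum_iN\Delta_i(1+N\Delta_i)^{d/2}\,W_i.\tag{11}$$

Given $\mathbf U_i$, the variable $R_{ij}-1$ is binomial with parameters $n-1$ and $U_{ij}$. We bound its tails as in Okamoto (1958). The Kullback–Leibler divergence between Bernoulli laws with parameters $x$ and $x'$ is at least
$$-2\log\cos\frac{\theta(x)-\theta(x')}2\ge\frac{(\theta(x)-\theta(x'))^2}4 .$$
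Also $|\theta(x)-\theta(x')|\le\pi|x-x'|^{1/2}$, and $R_{ij}/n$ is within $1/n$ of $(R_{ij}-1)/(n-1)$. Chernoff's bound therefore gives
$$\mathbb P\big(\sqrt n\,\Delta_i>\pi+t\mid\mathbf U_i\big)\le2d\,e^{-t^2/8}.$$
For $N\le\sqrt n$, the expectation of (11) is thus $\lesssim n^{-1/2}N\log^dN\ \mathbb EW_1$. By (1), $\mathbb EW_1\lesssim1$ if $d\le3$, and $\mathbb EW_1\lesssim N^{d/2-2}\log N$ if $d\ge4$. Adding the three bounds proves the proposition. ∎

### Proof of Proposition 3

We have
$$D_{\{1,\dots,d\}}c=\sum_{\boldsymbol\epsilon}\mu_{\mathbf N,\boldsymbol\epsilon}\,\mathbf K_{\mathbf N}(\cdot,\boldsymbol\epsilon),\qquad \mu_{\mathbf N,\boldsymbol\epsilon}=\mathbb E\prod_j\ell_{N_j}^{\epsilon_j}(U_j).$$
By Lemma 3, the other terms of (7) add up to $c+o(N^{d/2-2})$ in $L^1$. By (5), $\|\mathbf K_{\mathbf N}(\cdot,\boldsymbol\epsilon)\|_1\lesssim N^{d/2}$. Part i) therefore reduces to showing that $N^2\mu_{\mathbf N,\boldsymbol\epsilon}\to\kappa_{\boldsymbol\epsilon}(\mathbf a)$. By reflection we take $\boldsymbol\epsilon=\mathbf 0$ and drop this index.

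Let $\Lambda^{(N)}$ be $N^2$ times the law of $N^2\mathbf U$. Its margins are Lebesgue measure on $[0,N^2]$, and by (T) it converges weakly to $\Lambda$ on every bounded box. We have $N^2\mu_{\mathbf N}=\int f_N\,d\Lambda^{(N)}$, where $f_N(\mathbf y)=\prod_j\ell^0_{N_j}(y_j/N^2)$. By (5) and Lemma 1 c),
$$|f_N(\mathbf y)|\lesssim\prod_j(1+y_j)^{-1/4},\qquad f_N(\mathbf y)\to\prod_jJ_0(2a_j\sqrt{y_j})\quad\text{locally uniformly.}$$

*Step 1: a damped integral.* Fix $s>0$. The region $\max_jy_j>b$ contributes $O(b^{-1/4}/s)$ to $\int e^{-sy_1}f_N\,d\Lambda^{(N)}$, uniformly in $N$. The same holds for the limiting integral. Hence
$$\int e^{-sy_1}f_N\,d\Lambda^{(N)}\to k(s):=\int e^{-sy_1}\prod_jJ_0(2a_j\sqrt{y_j})\,\Lambda(d\mathbf y).$$

*Step 2: removing the damping.* Let $E_{N,s}=\int(1-e^{-sy_1})f_N\,d\Lambda^{(N)}$. We claim that $\limsup_N|E_{N,s}|\to0$ as $s\to0$. In this step, norms are taken for Lebesgue measure on $[0,N^2]$.

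If $d\ge5$, Hölder's inequality gives
$$|E_{N,s}|\lesssim\big\|\min(1,sy)(1+y)^{-1/4}\big\|_d\ \big\|(1+y)^{-1/4}\big\|_d^{d-1}.$$
The claim follows by dominated convergence, since $d/4>1$.

If $d=4$, we integrate by parts in $x_1$ in
$$E_{N,s}=N^2\int(1-e^{-sN^2x_1})\prod_j\ell^0_{N_j}(x_j)\,c(\mathbf x)\,d\mathbf x .$$
By Lemma 1 a) and d), the primitive $\Phi(x)=\int_0^x\ell^0_{N_1}$ is a polynomial multiple of $w$ and satisfies
$$|\Phi(x)|\lesssim w(x)(1+N^2x)^{-3/4}(1-x)^{-1/4}.$$
For almost every $(x_2,x_3,x_4)$, $c$ is integrable in $x_1$. Hence $w(x_1)c(\mathbf x)$ tends to $0$ along some sequences $x_1\to0$ and $x_1\to1$, and there are no boundary terms. By (S),
$$w(x_1)\,\big|\partial_1\{(1-e^{-sN^2x_1})c(\mathbf x)\}\big|\lesssim\min(1,sN^2x_1)\,c(\mathbf x).$$
Hölder's inequality for $\Lambda^{(N)}$, with exponents $2,6,6,6$, now gives
$$|E_{N,s}|\lesssim\Big\|\frac{\min(1,sy)}{(1+y)^{3/4}(1-y/N^2)^{1/4}}\Big\|_2\ \big\|(1+y)^{-1/4}\big\|_6^3\lesssim s^{1/4}+N^{-1/2}.$$
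The two terms come from $y\le N^2/2$ and $y>N^2/2$. This proves the claim.

Steps 1 and 2 show that the two limits below exist, are finite and are equal:
$$\lim_NN^2\mu_{\mathbf N}=\lim_{s\downarrow0}\int e^{-sy_1}\prod_jJ_0(2a_j\sqrt{y_j})\,\Lambda(d\mathbf y)=:\kappa.\tag{12}$$

*Step 3: the random walk.* Write $Z=Z(\mathbf a,\mathbf v)$. As in Kluyver (1906), its characteristic function gives $\mathbb EJ_0(r|Z|)=\prod_jJ_0(ra_j\sqrt{v_j})$. Also $\int_0^\infty e^{-st}J_0(2z\sqrt t)\,dt=s^{-1}e^{-z^2/s}$. By (2),
$$k(s)=\frac1s\int\mathbb E\,e^{-|Z|^2/s}\,\sigma(d\mathbf v).$$
Thus the distribution of $|Z|^2$ under $\sigma\otimes\mathbb P$ has Laplace transform $(\kappa+o(1))/t$ as $t\to\infty$. By Karamata's theorem (Feller, 1971, Section XIII.5), it gives mass $(\kappa+o(1))r^2$ to $[0,r^2]$ as $r\to0$. So the limit (3) exists and equals $\kappa$, which proves i).

*Proof of ii).* Let $\psi_j=(N_j+1)\theta(u_j)-\pi/4$ if $N_j$ is even, and let $\psi_j$ be $\pi$ minus this quantity if $N_j$ is odd. By Lemma 1 b) and d),
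$$N^{-1/2}K_{N_j}(u_j,\epsilon)=\Big(\frac{a_j}\pi\Big)^{1/2}\frac{\sin(\psi_j+\epsilon\pi/2)}{w(u_j)^{1/4}|u_j-\epsilon|^{1/2}}+o(1).$$
This holds pointwise, and hence in $L^1$ by (5) and dominated convergence.

Let $F(\mathbf u,\boldsymbol\psi)$ be continuous, periodic in $\boldsymbol\psi$, and dominated by an integrable function of $\mathbf u$. The Riemann–Lebesgue lemma, together with approximation by trigonometric polynomials in $\boldsymbol\psi$, gives
$$\int_BF(\mathbf u,\boldsymbol\psi(\mathbf u))\,d\mathbf u\to\int_B\mathbb EF(\mathbf u,\boldsymbol\Psi)\,d\mathbf u .$$
Combined with i), this yields the stated limit. The $2^d$ products of sines and cosines are linearly independent, so $\Gamma>0$ unless every $\kappa_{\boldsymbol\epsilon}$ vanishes. Formula (4) follows from $\mathbb E|\sin\Psi_1|=2/\pi$ and $\int\chi=\pi\sqrt2$.

*Proof of iii).* If $\mathbf v$ lies in the cone, there is a closed planar polygon with sides $a_j\sqrt{v_j}$ that is not contained in a line. At the corresponding angles, the map $\boldsymbol\Psi\mapsto Z$ vanishes and has a surjective differential. Hence $\liminf_{r\to0}r^{-2}\mathbb P(|Z|\le r)>0$. If $\Lambda$ charges the cone, so does $\sigma$, and Fatou's lemma gives $\kappa>0$.

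Now let $\mathbf a=\mathbf 1$ and suppose that $\Lambda$ does not charge the cone. For $\sigma$-almost every $\mathbf v$, the largest coordinate $v_k$ satisfies $\sqrt{v_k}\ge\sum_{j\ne k}\sqrt{v_j}$. By convexity of $x^{-2}$, we get $\sum_{j\ne k}1/v_j\ge(d-1)^3/v_k$. By (2), $\int v_j^{-1}d\sigma=\Lambda\{y_j\le1\}\le1$ and $\int(\max_jv_j)^{-1}d\sigma=\lambda$. Therefore $d\ge\{1+(d-1)^3\}\lambda$, that is, $\lambda\le1/(d^2-3d+3)$.

Finally assume (S), and fix a positive diagonal matrix $D$. Near the origin we have $c(D\mathbf u)\gtrsim c(\mathbf u)$. Hence $\Lambda(DB)\gtrsim\Lambda(B)$ for all compact boxes $B\subset(0,\infty)^d$. The support of $\Lambda$ is thus either empty or the whole of $(0,\infty)^d$. If $\lambda>0$, then $\Lambda$ charges the cone, which is open and nonempty. If $\lambda=0$, then $\Lambda=0$ by homogeneity, and $\kappa=0$. ∎

### Proof of Proposition 4

Write $e(\mathbf N)=\|c^{[\mathbf N]}-c\|_1$ and $e_*=\inf_{\mathcal N_\tau}e(\mathbf N)$. In this proof $N=\max(2,N_1,\dots,N_d)$.

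A tail dependent density is unbounded, so it is not a polynomial and every $e(\mathbf N)$ is positive. Every unbounded sequence in $\mathcal N_\tau$ has a subsequence to which Proposition 3 applies, with $\Gamma>0$. Hence there is $\delta>0$ such that
$$e(\mathbf N)\ge\delta N^{d/2-2}\qquad\text{for all }\mathbf N\in\mathcal N_\tau.\tag{13}$$
In particular $0<e_*\le e(\mathbf 0)\le2$. Proposition 2, applied with fixed degrees, shows that the random infimum is at most $e_*+o_{\mathbb P}(1)$. For the lower bound let $M=\lceil n^{0.3}\rceil$.

*Degrees with $\min_jN_j<M$.* Then $N\le\tau M$. With $s=\operatorname{sign}(c^{[\mathbf N]}-c)$,
$$\|\widehat c^{[\mathbf N]}-c\|_1\ge e(\mathbf N)-|\langle\widehat c^{[\mathbf N]}-c^{[\mathbf N]},s\rangle|.$$
Put $\xi_i=\langle\mathbf K_{\mathbf N}(\cdot,\mathbf U_i),s\rangle$. By Lemma 4, $|\xi_i|\lesssim W_i\log^dN$. Moreover $W_i\le N^{d/2}$, and $\mathbb EW_i^2\lesssim N^{d-2}$ by (1). So the variables $N^{2-d/2}W_i$ and $N^{2-d/2}\xi_i/\log^dN$ are $O(N^2)$ and have variance $O(N^2)$.

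By Bernstein's inequality, their sample means are within $n^{-0.1}$ of their expectations, except with probability at most $4\exp(-\delta'n^{0.2})$ for some $\delta'>0$. There are only polynomially many $\mathbf N$ in this range. With probability tending to one, these bounds therefore hold for all of them, and also $\max_i\Delta_i\le n^{-1/2}\log n$. On this event, (10) and (11) give
$$N^{2-d/2}\,|\langle\widehat c^{[\mathbf N]}-c^{[\mathbf N]},s\rangle|\lesssim n^{-0.1}\log^dn+n^{-0.2}\log^{d+2}n+n^{-0.7}\log n .$$
By (13), $\|\widehat c^{[\mathbf N]}-c\|_1\ge(1-o(1))\,e(\mathbf N)\ge(1-o(1))\,e_*$, uniformly in this range.

*Degrees with $\min_jN_j\ge M$.* Let $\eta=n^{-0.27}$. On the torus $(\mathbb R/2\pi\mathbb Z)^d$, consider the union of the cubes of half-side $\eta$ centred at the points $(\pm\theta(\widehat U_{i1}),\dots,\pm\theta(\widehat U_{id}))$. Convolve its indicator with the product Fejér kernel of degree $M$. The result is even in each angle, so it is a polynomial $g(\mathbf u)$ of degree at most $M$ in each variable. It satisfies
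$$0\le g\le1,\qquad g(\widehat{\mathbf U}_i)\ge1-O\Big(\frac1{M\eta}\Big),\qquad \int g\lesssim n\eta^d\le n^{-0.08}.$$
Hence $\langle c,g\rangle\to0$. On the other hand, (10) gives
$$\langle\widehat c^{[\mathbf N]},g\rangle=\langle\widehat c^{[(M,\dots,M)]},g\rangle=\frac1n\sum_ig(\widehat{\mathbf U}_i)+O\Big(\frac{M\log M}n\Big)\to1 .$$
Both $\widehat c^{[\mathbf N]}$ and $c$ integrate to one. Therefore
$$\|\widehat c^{[\mathbf N]}-c\|_1\ge\langle\widehat c^{[\mathbf N]}-c,\,2g-1\rangle\ge2-o(1)\ge e_*-o(1),$$
uniformly in this range. ∎

### Proof of Proposition 5

Averaging Proposition 2 over $\mathbf M$ gives $\mathbb E\|\widehat c^{[N,H]}-c^{[N,H]}\|_1\to0$, so only the bias matters. A bar will denote the average over $N-H<M\le N$. Decomposition (7) holds for $c^{[N,H]}$, with $\bar G$ and $\bar T$ in place of $G_{N_j}$ and $T_{N_j}$. Since $H=o(N)$, Lemma 3 shows that the terms with $|A|\le3$ add up to $c+o(1)$.

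Let $\bar G^0(u,x)=H^{-1}\sum_MK_M(u,0)\ell^0_M(x)$. By Lemma 1 d), the polynomials $K_M(u,0)$ are orthogonal for the weight $u$. By (5), their squared norms are $O(N)$, and hence
$$\int_0^1\bar G^0(u,x)^2\,u\,du\lesssim\omega_N(x)^2/H .$$
On $[H^{-2},1]$ we combine this with the Cauchy–Schwarz inequality. On $[0,H^{-2}]$ we use $|\bar G^0(u,x)|\lesssim\chi(u)\omega_N(x)$. The endpoint $1$ is symmetric, so
$$\int|\bar G(u,x)|\,du\lesssim\Big(\frac{\log 2H}H\Big)^{1/2}\omega_N(x).$$
By Lemma 3 c), each term with $|A|=k\ge4$ has $L^1$ norm
$$O\big(N^{k(1-h)/2-2+\eta}\big)\quad\text{for every }\eta>0.\tag{14}$$
If $d(1-h)<4$, all these terms tend to zero. This proves i).

For ii), the case $h=0$ is contained in Proposition 3. So let $h>0$. By Proposition 3 iii) and reflection, we may assume $\kappa=\kappa_{\mathbf 0}(\mathbf 1)>0$. Put $b_N=N^{-2}(N/H)^{d/2}$, which is bounded away from zero. By (14),
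$$c^{[N,H]}-c=H^{-d}\sum_{\mathbf M}\sum_{\boldsymbol\epsilon}\mu_{\mathbf M,\boldsymbol\epsilon}\,\mathbf K_{\mathbf M}(\cdot,\boldsymbol\epsilon)+o(b_N)\quad\text{in }L^1.$$
By (12), $N^2\mu_{\mathbf M,\boldsymbol\epsilon}\to\kappa_{\boldsymbol\epsilon}(\mathbf 1)$ uniformly in $\mathbf M$, because $M_j/N\to1$ along every sequence of indices in the sum.

Let $J=[0,\delta H^{-2}]$ with $0<\delta<1$ fixed. By (5),
$$\int_J|K_M(u,0)|\,du\lesssim(N/H)^{1/2},\qquad \int_J|K_M(u,1)|\,du\lesssim N^{1/2}H^{-3/2}.$$
Since $H\to\infty$, it follows that
$$\int_{J^d}|c^{[N,H]}-c|=\frac{\kappa}{N^2}\Big(\int_J|\bar K(u,0)|\,du\Big)^d+o(b_N).$$

Since $N/H\to\infty$, Lemma 1 b) gives $\int_J|K_N(u,0)|\,du\ge A_1\delta^{1/4}(N/H)^{1/2}$ for large $N$, with an absolute constant $A_1>0$. Furthermore,
$$|\bar K(u,0)-K_N(u,0)|\le\sum_{N-H<m\le N}|Q_m(u)Q_m(0)|\lesssim HN^{1/2}\omega(u),$$
and the integral of this over $J$ is at most $A_2\delta^{3/4}(N/H)^{1/2}$ for an absolute constant $A_2$. Choosing $\delta$ small gives $\int_J|\bar K(u,0)|\,du\gtrsim(N/H)^{1/2}$. Hence $\|c^{[N,H]}-c\|_1\gtrsim b_N\asymp N^{d(1-h)/2-2}$. ∎
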